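# Sharp limits of fixed fractional radial links for convex elliptical classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how close a classifier built from a fixed finite set of powers of the two squared Mahalanobis radii can come to the Bayes risk. The classes are elliptical in $\mathbb R^d$, with known parameters and positive densities $p$ for which $p^{-1/(d+1)}$ is convex. This covers log-concave laws and Student-$t_\nu$ laws with $\nu\ge1$. We measure a set of powers by the worst-case ratio of its best misclassification risk to the Bayes risk. For the working basis $\{\frac12,1,\frac32\}$ of Zabolotnii (2026), this ratio has exact order $\sqrt{\log d}$ as $d\to\infty$, and no set of three or four powers has smaller order. With $m\ge3$ powers, the optimal order is the square root of the $\lfloor (m-1)/2\rfloor$-fold iterated logarithm of $d$. No finite basis therefore has a bounded ratio, although a linear spline with one model-dependent knot does. With at most two powers the ratio is at least of order $\sqrt d/\log d$, which the single power $\frac12$ attains for log-concave classes. The identity link loses a factor exponential in $d$. All these lower bounds hold for a shared log-concave generator and equal priors. They come from well-separated classes and concern relative error.

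**Highlights** (worst-case ratio to the Bayes risk over these classes, with optimal coefficients):

- The powers $\frac12,1,\frac32$ have ratio of order $\sqrt{\log d}$, optimal for three or four powers
- Each further pair of powers adds exactly one iteration of the logarithm
- One free spline knot gives a dimension-free ratio
- The identity link has an exponentially large ratio

## 1 Introduction

A Mahalanobis classifier reduces a feature $\boldsymbol x\in\mathbb R^d$ to the two radii $D_c=\{(\boldsymbol x-\boldsymbol\mu_c)^{\mathsf T}\Sigma_c^{-1}(\boldsymbol x-\boldsymbol\mu_c)\}^{1/2}$, $c=0,1$. For elliptical classes with generators $g_c$ this reduction loses nothing, since the log-odds equal
$$\log g_1(D_1^2)-\log g_0(D_0^2)+\text{const}.\tag{1}$$
Ghosh et al. (2025) fit the radial links $\log g_c$ in a generalized additive model. Zabolotnii (2026) instead fixes a finite set $P\subset(0,\infty)$ of powers in advance and uses scores from
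$$\mathcal S_P=\operatorname{span}\{1,\ (D_0^2)^p,\ (D_1^2)^p:\ p\in P\}.$$
That paper shows that the identity link $P=\{1\}$ generally cannot represent (1). Under moment and closure hypotheses, it also shows that the risk tends to the Bayes risk $R^\star$ when first the sample and then $P$ grow. Its experiments rely on $P=\{\frac12,1,\frac32\}$, for which the theory gives no uniform guarantee. *How much could a better link gain over these three powers, and could another short list of powers collect that gain?*

We answer both questions for elliptical densities that are convex in the sense of Borell (1975), with tails no heavier than Cauchy. The criterion is the largest possible ratio of the best risk in $\mathcal S_P$ to $R^\star$, with the true radii. Table 1 gives its order, where $\log_j$ denotes the $j$-fold iterated logarithm.

**Table 1.** Order of the worst-case ratio to the Bayes risk as $d\to\infty$.

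| Scores | Lower bound | Attained by |
|---|---|---|
| identity link | $e^{cd}$ | not claimed |
| any 1 or 2 powers | $\sqrt d/\log d$ | $\{\frac12\}$, for log-concave classes |
| any 3 or 4 powers | $\sqrt{\log d}$ | $\{\frac12,1,\frac32\}$ |
| any $2j+1$ or $2j+2$ powers, $j\ge1$ | $\sqrt{\log_j d}$ | $\{\frac12,1,\dots,j+\frac12\}$ |
| arbitrary | $1$ | linear spline with one free knot |

**Contributions.**

**(C1)** *A ceiling on all links.* No classifier beats the best rule linear in $D_0,D_1$ by more than an explicit factor depending only on $d$ and a tail index (Theorem 3). A weaker bound holds for the population logistic fit when $\frac12\in P$ and the tail index exceeds one (Proposition 4).

**(C2)** *Constructions.* One knot makes the factor an absolute constant (Theorem 6). Consecutive multiples of $\frac12$ imitate that knot at an iterated-logarithmic cost (Theorem 7).

**(C3)** *Matching lower bounds.* No set of the same number of powers does better in order, even for a shared log-concave generator and equal priors (Theorem 9). Theorems 7 and 9 together are the main result.

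**(C4)** *The role of the half power.* A fixed basis with no odd multiple of $\frac12$ loses an exponential factor (Theorem 10). This applies to quadratic discriminant analysis (QDA), however its coefficients on the two squared radii are tuned.

The argument is geometric. By the Brunn–Minkowski inequality, the Bayes boundary in the plane of the radii can be replaced, at constant cost, by a line or by a line with one bend. Polynomial scores can follow the bend only through a succession of scales. Each scale uses up one odd degree and is exponentially larger than the one before.

## 2 Background and related work

### 2.1 Mahalanobis-distance classification

Quadratic boundaries are exactly optimal for some non-Gaussian families, including Student-$t$ classes with common degrees of freedom (Cooper, 1963). Bose et al. (2015) adapt QDA to elliptical classes by tuning its threshold. Li et al. (2012) fit polynomial boundaries in the plane of two depths. The additive form (1) is due to Ghosh et al. (2025).

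The closest work is Zabolotnii (2026). Its Theorem 5 bounds the excess risk of a power sieve by an $L^2$ approximation error that depends on the model. Its Corollary 7 says when QDA has a positive risk floor. We know of no earlier bounds for a finite radial basis that are multiplicative and uniform over generators, locations, scatters and priors.

### 2.2 Convexity methods

Near-optimal tests obtained by convex separation appear in Goldenshluger et al. (2015) and Guigues et al. (2017). There the hypotheses are convex sets of parameters, whereas here the convexity lies in the plane of the radii. Our one-dimensional bounds adapt devices from rejection sampling: the universal envelope of Devroye (1984), the secant envelopes of Gilks (1992), and the power transformations of Hörmann (1995).

Besides separation of convex sets, we use the Brunn–Minkowski inequality (see Gardner, 2002). For nonempty compact convex $A,B\subset\mathbb R^d$ and $0\le s\le1$, it states that
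$$\operatorname{vol}((1-s)A+sB)^{1/d}\ge(1-s)\operatorname{vol}(A)^{1/d}+s\operatorname{vol}(B)^{1/d}.$$

## 3 The convex elliptical framework

### 3.1 Setup

Class $c$ has prior $\pi_c>0$ and density $p_c=|\Sigma_c|^{-1/2}g_c(D_c^2)$, with $0<g_c<\infty$. Put $f_c=\pi_cp_c$. A score $S$ assigns class 1 where $S>0$, so
$$R(S)=\int_{S>0}f_0+\int_{S\le0}f_1,\qquad R^\star=\int\min(f_0,f_1)>0 .$$
We call the two terms of $R(S)$ the class-0 and class-1 errors.

For $0<\nu<\infty$, let $\mathcal E_{d,\nu}$ be the set of models in which both functions $p_c^{-1/(d+\nu)}$ are convex. Let $\mathcal E_{d,\infty}$ be the set of log-concave models. These sets shrink as $\nu$ grows, and $\mathcal E_{d,\nu}$ contains the Student-$t_\nu$ models. Define
$$\rho_{d,\nu}(P)=\sup_{\mathcal E_{d,\nu}}\ \inf_{S\in\mathcal S_P}\frac{R(S)}{R^\star}.$$
Let $\rho^\circ_d(P)$ be the same supremum over log-concave models with $g_0=g_1$, $\pi_0=\pi_1$ and $\boldsymbol\mu_0\ne\boldsymbol\mu_1$. Then
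$$\rho_d^\circ(P)\le\rho_{d,\nu}(P)\le\rho_{d,1}(P)\qquad(1\le\nu\le\infty).\tag{2}$$
Write $P_m=\{\frac12,1,\dots,\frac m2\}$. The members of $\mathcal S_{P_m}$ are the sums of a polynomial in $D_0$ and a polynomial in $D_1$, each of degree at most $m$.

### 3.2 Risks as volumes

Let $\nu<\infty$ and $N=d+\nu$, and write $f_c=h_c(D_c)^{-N}$. The profile $h_c$ is positive, convex, nondecreasing and unbounded. We extend it by $h_c(r)=h_c(0)$ for $r<0$. For $r=(r_0,r_1)$ put
$$V(r)=\operatorname{vol}\{D_0\le r_0,\ D_1\le r_1\},$$
and let $\mathcal F$ be the convex set of $r$ for which this intersection is nonempty. By Brunn–Minkowski, $V^{1/d}$ is concave on $\mathcal F$, and hence so is $V^{1/N}$.

Let $\omega(dt)=Nt^{-N-1}dt$ on $(0,\infty)$, so that $\omega[t,\infty)=t^{-N}$. Put $v(t)=\operatorname{vol}\{\max_ch_c(D_c)\le t\}$ and $H(t)=v(t)t^{-N}$. Fubini's theorem and the monotonicity of $v$ give
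$$R^\star=\int v\,d\omega=N\int_0^\infty H(t)\frac{dt}t,\qquad H(t)\le\int_t^\infty v\,d\omega\le R^\star.\tag{3}$$
The function $v^{1/d}$ is concave on $[t_{\min},\infty)$, where $t_{\min}=\min_{\boldsymbol x}\max_ch_c(D_c)>0$. Hence the sets $\{H\ge B\}$, $B>0$, are intervals. Also $H$ tends to $0$ at $0$ and at $\infty$, and $V(r)\le v(\max_ch_c(r_c))$.

Consider a rule that assigns class 0 above the graph of an increasing bijection of $\mathbb R$ in the $(r_0,r_1)$-plane, and class 1 below it. Let $\underline h_c\le h_c$ be an increasing bijection of $\mathbb R$, and let $\gamma_c(t)$ be the point of the graph at which $\underline h_c(r_c)=t$. A point not assigned to class $c$ and satisfying $h_c(D_c)\le t$ has both radii at most those of $\gamma_c(t)$. Therefore
$$\text{class-}c\text{ error}\le\int V(\gamma_c(t))\,\omega(dt).\tag{4}$$

The proofs of Theorems 3, 6 and 7 do not use the normalization of the $f_c$, which permits two reductions. First, we may multiply both $f_c$ by one constant. Second, we may replace $h_c(r)$ by $h_c(r)+\varepsilon r_+$, since the change in all risks tends to $0$ uniformly as $\varepsilon\to0$. In those proofs and in Lemma 5 we thus take $h_c$ strictly increasing on $[0,\infty)$. The level sets of $\max_ch_c(D_c)$ are then null, so $H$ is continuous.

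### 3.3 Two convexity lemmas

**Lemma 1 (Affine minorants).** *Let $G:\mathcal F\to\mathbb R$ be concave.*

*(a) If $G(r)\le\max_ch_c(r_c)$ on $\mathcal F$, then $G\le\theta_0h_0+\theta_1h_1$ on $\mathcal F$ for some $\theta_c\ge0$ with $\theta_0+\theta_1=1$.*

*(b) If $G\le\theta_0h_0+\theta_1h_1$ on $\mathcal F$ with $\theta_c\ge0$, then $G\le\theta_0\ell_0+\theta_1\ell_1$ on $\mathcal F$ for some nondecreasing affine functions $\ell_c\le h_c$.*

*Proof.* (a) Consider the $s\in\mathbb R^2$ for which some $r\in\mathcal F$ satisfies $s_c\ge h_c(r_c)-G(r)$ for both $c$. They form a convex set that misses the open negative quadrant. The normal of a separating line gives $\theta$.

(b) The right side is finite and convex on $\mathbb R^2$. Separation gives an affine function $a_0(r_0)+a_1(r_1)$ below it on $\mathbb R^2$ and above $G$ on $\mathcal F$. As $\sum_c\inf(\theta_ch_c-a_c)\ge0$, we can move a constant between $a_0$ and $a_1$ so that $a_c\le\theta_ch_c$ for both $c$. Take $\ell_c=a_c/\theta_c$, or $\ell_c=0$ if $\theta_c=0$. It is nondecreasing because $h_c$ is constant on the negative axis. ∎

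Call $U(t)=k(t-t_\circ)_+^d$, with $k,t_\circ>0$, an *envelope*, and call $B=\max_{t>0}U(t)t^{-N}$ its *height*. The maximum is attained at $t=Nt_\circ/\nu$, and a beta integral gives
$$\int U\,d\omega=k\,\frac{d!\,\Gamma(\nu)}{\Gamma(N)}\,t_\circ^{-\nu}=C_{d,\nu}B,\qquad C_{d,\nu}:=\frac{N^N}{d^d\nu^\nu}\,\frac{d!\,\Gamma(\nu)}{\Gamma(N)}.\tag{5}$$
Here $C_{d,\nu}>1$ and $C_{d,1}\le eN$. As $\nu\to\infty$, $C_{d,\nu}$ tends to $C_{d,\infty}:=d!\,e^d/d^d$, which is asymptotic to $\sqrt{2\pi d}$ for large $d$.

**Lemma 2 (Envelopes).** *(a) If $(V/B)^{1/N}\le a$ on $\mathcal F$ with $a$ affine, then $V\le U\circ a$ on $\mathbb R^2$ for an envelope $U$ of height $B$.*

*(b) Let $\nu=1$ and let $U$ have height $B$. For $0\le s<1$, $0<\lambda\le1$ and $\xi\in\mathbb R$,*
$$\int U((1-s)t)\,\omega(dt)\le eNe^{-sN}B,\qquad\int U(t-\lambda|t-\xi|)\,\omega(dt)\le\frac{10B}\lambda.$$

*Proof.* (a) The convex set $\{(a(r),s):r\in\mathcal F,\ s\le V(r)^{1/d}\}$ lies below the graph of the convex function $B^{1/d}t_+^{N/d}$. A line separates them, and its slope is positive because $V$ is unbounded. Raise the line until it is tangent to the graph, and let $U$ be the $d$th power of its positive part. Outside $\mathcal F$ we have $V=0$.

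(b) By scaling, the first integral equals $(1-s)^NC_{d,1}B$. For the second, the $t$ with $|t-\xi|\ge t/2$ contribute at most $eNe^{-\lambda N/2}B\le2B/\lambda$. Other $t>0$ exist only if $\xi>0$, and they lie in $[\xi/2,2\xi]$. Since $U(t)\le Bt_+^N$, they contribute at most
$$B\int_{\mathbb R} e^{-\lambda N|t-\xi|/(2\xi)}\,\frac{2N}{\xi}\,dt=\frac{8B}\lambda.\qquad∎$$

## 4 Uniform guarantees for fixed radial links

### 4.1 The square-root link

**Theorem 3 (Ceiling on the gain of any link).** *Let $d\ge1$ and $0<\nu\le\infty$, and let $K_{d,\nu}>1$ solve $K\log K=C_{d,\nu}-1$. Then*
$$\rho_{d,\nu}(\{\tfrac12\})\le K_{d,\nu}.$$
*In particular, $\rho_{d,\infty}(\{\frac12\})=O(\sqrt d/\log d)$.*

*Proof.* It suffices to treat finite $\nu$ and then pass to the limit. Fix $\Delta>0$ and let $t_*$ maximize $H$. By the intermediate value theorem there are $t_-\le t_*\le t_+=t_-e^{\Delta/N}$ with $H(t_-)=H(t_+)=:B>0$. Since $H\ge B$ on $[t_-,t_+]$, (3) gives
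$$R^\star\ge B(\Delta+1).$$

Let $\ell_c$ be the secant line of $h_c$ through the points where $h_c=t_-$ and $h_c=t_+$. Take $S=\ell_0(D_0)-\ell_1(D_1)$ and put $M=\max_c\ell_c(D_c)$. At each point, the rejected class $c$ is one with $\ell_c(D_c)=M$. For this class, convexity gives $h_c(D_c)\ge M$ when $M\notin(t_-,t_+)$, and monotonicity gives $h_c(D_c)\ge t_-$ otherwise. With $\tilde v(t)=\operatorname{vol}\{M\le t\}$ it follows that
$$R(S)\le\tilde v(t_+)\,\omega[t_-,t_+]+\int_{t\notin[t_-,t_+]}\tilde v\,d\omega .$$
As $\tilde v(t_\pm)=v(t_\pm)$, the first term is $B(e^\Delta-1)$.

The function $\tilde v^{1/d}$ is concave on its support. So outside $[t_-,t_+]$ we have $\tilde v\le U$, where $U(t)=k(t-t_\circ)_+^d$ agrees with $\tilde v$ at $t_\pm$. The function $\tilde H(t)=U(t)t^{-N}$ equals $B$ at both $t_\pm$. It would be strictly decreasing if $t_\circ\le0$, so $U$ is an envelope. Write its height as $Be^{s_0}$.

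In the variable $\tau=N\log t$, the function $\tilde H$ is strictly log-concave and $U\,d\omega=\tilde H\,d\tau$. The $\tau$-length $\lambda(s)$ of $\{\tilde H\ge Be^{s_0-s}\}$ is therefore concave in $s$, with $\lambda(0)=0$. By (5), $\int_0^\infty e^{-s}\lambda'(s)\,ds=C_{d,\nu}$. Hence
$$\int_{t\notin[t_-,t_+]}U\,d\omega=B\int_0^\infty e^{-s}\lambda'(s+s_0)\,ds\le BC_{d,\nu}.$$
Thus $R(S)/R^\star\le(C_{d,\nu}-1+e^\Delta)/(1+\Delta)$. At $\Delta=\log K_{d,\nu}$ this equals $K_{d,\nu}$. ∎

For example, $K_{5,\infty}<3.64$ and $K_{5,4}<4.85$. These factors hold however small the Bayes risk is and however different the two scatters are.

### 4.2 The logistic fit

Zabolotnii (2026) chooses coefficients by logistic regression. Its population target minimizes $L(S)=\int f_0\log(1+e^S)+\int f_1\log(1+e^{-S})$ over $\mathcal S_P$.

**Proposition 4 (Pseudo-true score).** *Let the model belong to $\mathcal E_{d,\nu}$ with $1<\nu\le\infty$, and let $\frac12\in P$. Every minimizer $S^\star$ of $L$ over $\mathcal S_P$ satisfies*
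$$R(S^\star)\le22\,\frac{\nu+1}{\nu-1}\,C_{d,\nu}\,R^\star\log^2(e/R^\star),$$
*where the fraction is read as $1$ for $\nu=\infty$.*

*Proof.* Again take $\nu$ finite, and put $T=\log(e/R^\star)\ge1+\log2$. By (3) and Lemma 1(a), $(V/R^\star)^{1/N}$ is at most a convex combination of $h_0$ and $h_1$. Also $V^{1/N}\le h_c$ for each $c$, because $V(r)h_c(r_c)^{-N}\le\pi_c$. Average these three inequalities with weights $1-1/T$, $1/(2T)$ and $1/(2T)$. By the arithmetic–geometric mean inequality, the coefficient of $V^{1/N}$ on the left is at least $(R^\star)^{-(1-1/T)/N}\ge(eR^\star)^{-1/N}$. Lemmas 1(b) and 2(a) now give
$$V\le U(\theta_0\ell_0+\theta_1\ell_1),\qquad\theta_0+\theta_1=1,\qquad\theta_c\ge1/(2T),$$
with $U$ of height $B=eR^\star$.

Take $S=\beta(\ell_0(D_0)-\ell_1(D_1))$ with $\beta=(\nu+1)T/t_\circ$. If $S\ge s$ and $h_0(D_0)\le t$, then $\ell_0(D_0)\le t$ and $\ell_1(D_1)\le t-s/\beta$. So for $s\ge-T$, (5) gives
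$$\int_{S\ge s}f_0\le\int U(t-\theta_1s/\beta)\,\omega(dt)=C_{d,\nu}B\Bigl(1+\frac{\theta_1s}{(\nu+1)T}\Bigr)^{-\nu}.$$
Use $\log(1+e^S)=\int_{-\infty}^S(1+e^{-s})^{-1}ds$ and split the range at $-T$ and $0$. This yields
$$\int f_0\log(1+e^S)\le\pi_0e^{-T}+C_{d,\nu}B\Bigl(e\log2+2\,\frac{\nu+1}{\nu-1}\,T^2\Bigr).$$
Class 1 is symmetric, and the sum is at most $15\frac{\nu+1}{\nu-1}C_{d,\nu}R^\star T^2$. Finally, $R(S^\star)\le L(S^\star)/\log2\le L(S)/\log2$. ∎

### 4.3 Reduction to one knot

For the rest of this section $\nu=1$, so $N=d+1$. The symbol $\lesssim$ hides an absolute constant, which in §4.4 may depend on $m$. When $u_c$ is an increasing affine function of $r_c$, we use $(u_0,u_1)$ as coordinates in the plane of the radii. Scores written in these coordinates are evaluated at $r_c=D_c$.

**Lemma 5 (A line or a wedge).** *Either some score linear in $D_0,D_1$ has risk $\lesssim R^\star$, or the following holds after rescaling both $f_c$ and possibly exchanging the labels. There are increasing affine coordinates $u_c$, weights $\theta_c>0$ with sum $1$, a number $0<\kappa\le\frac12$ and an envelope $U$ of height $B$ such that*
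$$h_0\ge u_0+\kappa|u_0-1|,\qquad h_1\ge u_1,\qquad V\le U(\theta_0u_0+\theta_1u_1),\qquad \frac B{\theta_0\kappa}\lesssim R^\star.\tag{6}$$

*Proof.* *Step 1: a tent above $H$.* Rescale so that $H$ attains its maximum $E$ at $t=1$. The function
$$\chi(s)=(H(1/s)/E)^{1/N}=s\,(v(1/s)/E)^{1/N}$$
is concave on $(0,1/t_{\min}]$, being the perspective of a concave function. It has maximum $\chi(1)=1$ and tends to $0$ at both ends. Choose $s_-<1<s_+$ with $\chi(s_\pm)=1-1/N$, and put $\varepsilon_0=1/(N(s_+-s_-))$. Concavity gives
$$\chi(s)\le1+1/N-\varepsilon_0|s-1|.\tag{7}$$
Since $v$ is nondecreasing, $\chi(s)\ge s$ for $s\le1$. Thus $s_-\le1-1/N$ and $\varepsilon_0\le1$.

The concave function $(v/E)^{1/d}$ touches $t^{N/d}$ from below at $t=1$, so it is at most $1+(N/d)(t-1)$. This gives $\chi(s)^N\le s(1+(1-s)/d)^d\le se^{1-s}$. As $\chi(s_+)^N\ge\frac14$, we get $s_+<4$. Then by (3),
$$R^\star\ge NE\int_{s_-}^{s_+}\chi^N\,\frac{ds}s\ge\frac E{16\varepsilon_0}.$$

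*Step 2: two affine bounds.* Multiply (7) by $t=1/s$ and take $t=\max_ch_c(r_c)$. For either sign this gives
$$(V/E)^{1/N}\le(1+1/N\mp\varepsilon_0)\max_ch_c\pm\varepsilon_0\quad\text{on }\mathcal F.$$
By Lemma 1, the first term on the right can be replaced by $a_0^\pm(r_0)+a_1^\pm(r_1)$. Here $a_c^\pm\le\alpha_c^\pm h_c$ is affine and nondecreasing, $\alpha_c^\pm\ge0$, and $\alpha_0^\pm+\alpha_1^\pm=1+1/N\mp\varepsilon_0$.

To make all slopes and weights positive, choose $k>0$ with $kr\le h_c(r)$ for all $r$ and both $c$. Add $kr_c/(2N)$ to each $a_c^\pm$ and $1/(2N)$ to each $\alpha_c^\pm$, and then divide them all by $1+2/N$. With $B=(1+2/N)^NE$ and $\varepsilon=\varepsilon_0/(1+2/N)$, we obtain $B/\varepsilon\lesssim R^\star$ and
$$(V/B)^{1/N}\le A^\pm:=a_0^\pm+a_1^\pm\pm\varepsilon\ \text{ on }\mathcal F,\qquad a_c^\pm\le\alpha_c^\pm h_c,\qquad\alpha_0^\pm+\alpha_1^\pm=1\mp\varepsilon .$$

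*Step 3: averaging.* Put $\theta_c=(\alpha_c^++\alpha_c^-)/2$ and $u_c=(a_c^++a_c^-)/(2\theta_c)$, so that $u_c\le h_c$. The mean of $A^+$ and $A^-$ is $\theta_0u_0+\theta_1u_1$, so Lemma 2(a) supplies $U$. Define affine functions
$$k_c(u_c)=a_c^+-\alpha_c^+u_c=-(a_c^--\alpha_c^-u_c).$$
Their slopes are at most $2\theta_c$ in absolute value. Moreover $\pm k_c\le\alpha_c^\pm(h_c-u_c)$, so
$$h_c\ge u_c+|k_c(u_c)|/(2\theta_c).$$
On the diagonal $u_0=u_1=t$ we have $A^\pm=t\pm k_2(t)$, where $k_2(t)=k_0(t)+k_1(t)-\varepsilon(t-1)$. At least one of $k_0,k_1,k_2$ therefore has slope at least $\varepsilon/3$ in absolute value.

Suppose it is $k_2$. Let $U^\pm$ be the envelopes that Lemma 2(a) gives for $A^\pm$. On the diagonal, $V\le U^+(t-|k_2(t)|)+U^-(t-|k_2(t)|)$. By (4) and Lemma 2(b), the score $u_0-u_1$ has risk at most $120B/\varepsilon\lesssim R^\star$.

Otherwise we may suppose it is $k_0$. Then $\kappa=\varepsilon/(12\theta_0)\le\frac12$, and $h_0\ge u_0+\kappa|u_0-\xi|$ for some $\xi$. If $\xi<\min h_0$, this stays true with $\xi$ replaced by $\min h_0$. So we may take $\xi>0$. Dividing both $h_c$ and both $u_c$ by $\xi$ multiplies $B$ and all risks by $\xi^N$, and gives (6). ∎

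**Theorem 6 (One knot is enough).** *There is an absolute constant $C$ with the following property. For every $d$ and every model in $\mathcal E_{d,1}$, some score of the form $b+b_0D_0+b_1D_1+b_2|D_c-\xi|$, with $c\in\{0,1\}$, has risk at most $CR^\star$.*

*Proof.* We may assume (6). Take $S=u_0+\frac\kappa2|u_0-1|-u_1$. At the boundary point where $u_0+\kappa|u_0-1|=t$,
$$\theta_0u_0+\theta_1u_1\le u_1=t-\tfrac\kappa2|u_0-1|\le t-\tfrac\kappa4|t-1|.$$
At the boundary point where $u_1=t$,
$$\theta_0u_0+\theta_1u_1=t-\tfrac{\theta_0\kappa}2|u_0-1|\le t-\tfrac{\theta_0\kappa}4|t-1|.$$
By (4) and Lemma 2(b), the two class errors are at most $40B/\kappa$ and $40B/(\theta_0\kappa)$. ∎

### 4.4 Replacing the knot by powers

**Theorem 7 (Iterated-logarithm upper bound).** *Let $m\ge3$ and $j=\lfloor(m-1)/2\rfloor$. There are constants $C_m,d_m$ such that*
$$\rho_{d,1}(P_m)\le C_m\sqrt{\log_jd}\qquad(d\ge d_m).$$

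*Proof.* We may take $m=2j+1$ and assume (6). Put $\eta=\kappa/8\le\frac1{16}$ and $M=N\theta_0\eta$. Then $M\le d$ and $NB/M\lesssim R^\star$. By (4) and (5), the score $u_0-u_1$ has risk at most $2eNB\lesssim MR^\star$. We may therefore assume that $M$ exceeds any given constant depending on $m$.

*Step 1: the score.* Let $\gamma=1/(m(j+1))$. Define scales $1\le A_1\le\dots\le A_j$ and weights $\beta_i$ by
$$A_i=\tfrac2\gamma\log_{j+1-i}M,\qquad\beta_0=1,\qquad\beta_i=\beta_{i-1}/A_i^2 .$$
Define the polynomials
$$\Pi(X)=\sum_{i=0}^j\beta_iX^{2i},\qquad Q(X)=X\,\Pi(X),\qquad T(X)=\sum_{i=1}^jA_i\beta_iX^{2i}.$$
With $\delta=\eta(\log M)/M\le\eta$, put $X=M(u_0-1)$ and $Y=M(1-\delta)(u_1-1)$. Our score is
$$S=\bigl(Q(X)+\eta T(X)\bigr)-\bigl(Q(Y)-\eta T(Y)\bigr)\in\mathcal S_{P_m}.$$

*Step 2: its boundary.* Since $A_i\beta_i=\sqrt{\beta_{i-1}\beta_i}$, we have $2A_i\beta_i|X|^{2i-1}\le\beta_{i-1}X^{2i-2}+\beta_iX^{2i}$. Summing gives $|T'|\le Q'$ and $T(X)\le|X|\,\Pi(X)$. So $Q\pm\eta T$ are increasing bijections fixing $0$. The boundary $S=0$ is thus the graph of an increasing bijection. On it, $X$ and $Y$ have the same sign and
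$$Q(Y)-Q(X)=\eta\,(T(X)+T(Y))\ge0.$$
Let $Z=\max(|X|,|Y|)$. The left side lies between $(Y-X)\Pi(Z)$ and $m(Y-X)\Pi(Z)$. Hence
$$\frac{\eta\,T(Z)}{m\,\Pi(Z)}\le Y-X\le2\eta Z.$$

Define a nondecreasing function by $G(Z)=Z^2/A_1$ on $[0,A_1)$ and $G(Z)=A_i$ on $[A_i,A_{i+1})$, with $A_{j+1}=\infty$. The largest term of $\Pi(Z)$ has index $0$ on the first interval and index $i$ on $[A_i,A_{i+1})$. So $T/\Pi\ge G/(j+1)$. On the boundary we therefore have
$$\gamma\eta\,G(|Y|)\le Y-X\le2\eta Z,\qquad u_1-u_0=\frac{Y-X}M+\delta(u_1-1).\tag{8}$$

*Step 3: the class-0 error.* By (8), $Z\le|X|+2\eta Z$, so $Z\le\frac87|X|$. Also $|u_1-1|\le\frac{16}{15}Z/M$. Thus on the boundary
$$u_1-u_0\le\tfrac87\bigl(2+\tfrac{16}{15}\bigr)\eta\,|u_0-1|\le\tfrac\kappa2|u_0-1|.$$
So $\{S>0\}$ lies inside the class-1 region of the rule in Theorem 6. The class-0 error is at most $40B/\kappa\lesssim R^\star$.

*Step 4: the class-1 error.* At the boundary point with $u_1=t$, (8) gives
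$$\theta_0u_0+\theta_1u_1=t-\theta_0(u_1-u_0)\le t-\frac{q(t)}N,\qquad q(t):=\gamma G(|Y|)+(t-1)\log M.$$
By (4), the error is at most $\int U(t-q(t)/N)\,\omega(dt)$.

Where $|Y|\ge A_j$ we have $q(t)\ge t\log M$. By Lemma 2(b), this range contributes at most $eNB/M$.

Where $|Y|<A_j$ we have $|t-1|\le2A_j/M$. For large $M$ this gives $\frac12\le t\le2$ and $q\ge\gamma G-1$, and so
$$U(t-q/N)\,t^{-N}\le Be^{-q/t}\le e^2Be^{-\gamma G/2}.$$
Since $dt\le2\,dY/M$, this range contributes at most
$$\frac{4e^2NB}M\int_{|Y|<A_j}e^{-\gamma G(|Y|)/2}\,dY\le\frac{4e^2NB}M\Bigl(\sqrt{2\pi A_1/\gamma}+2\sum_{i=1}^{j-1}A_{i+1}e^{-\gamma A_i/2}\Bigr).$$
Each term of the sum equals $2/\gamma$, and $A_1\le\frac2\gamma\log_jd$. The class-1 error is therefore $\lesssim R^\star\sqrt{\log_jd}$. ∎

## 5 Lower bounds for every fixed basis

### 5.1 Two planar limits

Let $d\ge4$ and $n=(d-3)/2$. Define $J(z)\in[0,\infty]$ by $(1+z/n)_+^n=e^{z-J(z)}$. Then $J(z)\le z^2/n$ for $|z|\le n/2$. We use two pairs of weights on the $(x,y)$-plane:

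- **Problem I.** For a parameter $w\ge4$, with $z=x+(w-1)y$,
$$q_0=e^{(w-1)(y-x)-w|x|/2-J(z)},\qquad q_1=e^{x-y-J(z)}.$$
- **Problem II.** With $z=x+y$,
$$q_0=e^{y-x-J(z)},\qquad q_1=e^{x+y-2|y|-J(z)}.$$

In either problem put $\mathcal R(S)=\int_{S>0}q_0+\int_{S\le0}q_1$.

**Lemma 8 (Transfer to the plane).** *Let $P$ have $m$ elements. Below, $Q_0$ and $Q_1$ denote polynomials of degree at most $m$.*

*(a) In Problem I, some nonzero $S=Q_0(x)+Q_1(y)$ has $\mathcal R(S)\le8\rho_d^\circ(P)$.*

*(b) In Problem II, some nonzero $S=Q_0(x)+\sum_{p\in P}b_p|y|^{2p}$ has $\mathcal R(S)\le d\,\rho^\circ_d(P)$.*

*Proof.* *The models.* Keep $d$, $w$ and $P$ fixed, and let a parameter $a$ tend to infinity. Take equal priors and the shared generator $g(t)\propto e^{-\psi(\sqrt t)}$, chosen as follows.

- For (a), let $b=a$. Let $\psi$ be piecewise linear, with knots $2a,3a$ and successive slopes $w/(w-1)$, $w/2$, $3w/2$.
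- For (b), let $b=0$, $w=2$ and $\psi(r)=2r$.

In both cases $\psi$ is convex and increasing, so the classes are log-concave. Write $\boldsymbol x=(\boldsymbol v,s)\in\mathbb R^{d-1}\times\mathbb R$ and set
$$D_0^2=|\boldsymbol v|^2+(s-\mu)^2,\qquad D_1^2=\frac{|\boldsymbol v|^2}{\sigma^2}+s^2,\qquad\mu=3a+b-n,\qquad\sigma^{d-1}=e^{\psi(3a)-\psi(b)}.$$
Up to one common factor, $f_0=e^{\psi(3a)-\psi(D_0)}$ and $f_1=e^{\psi(b)-\psi(D_1)}$.

Use the coordinates $x=D_0-3a$ and $y=(s-b)/(w-1)$, which determine both radii. With $z=x+(w-1)y$,
$$|\boldsymbol v|^2=(n+z)\bigl(6a-n+x-(w-1)y\bigr).$$
Lebesgue measure maps to a multiple of $|\boldsymbol v|^{d-3}D_0\,dx\,dy$, that is, to a multiple of
$$e^{z-J(z)}\Bigl(1+\frac{x-(w-1)y}{6a-n}\Bigr)_+^n\Bigl(1+\frac x{3a}\Bigr)_+dx\,dy.\tag{9}$$
We drop these common constants, which do not affect risk ratios.

At fixed $(x,y)$ with $z>-n$ we have $|\boldsymbol v|=O(\sqrt a)$, while $\sigma$ grows exponentially in $a$. So $D_1-|s|\to0$. It follows that the two class weights on the plane converge pointwise to $q_0$ and $q_1$.

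*The Bayes risk.* The product of the last two factors in (9) is at most $e^{C(|x|+|y|)/a}$, with $C$ independent of $a$. By convexity, $\psi(D_1)-\psi(b)\ge wy$. Also $\psi(D_0)-\psi(3a)$ is at least $w(x+|x|/2)$ in (a), and equals $2x$ in (b). The smaller class weight is therefore at most $e^{C(|x|+|y|)/a}$ times
$$e^{-|x|/2-|\,y-x-|x|/2\,|}\ \text{ in (a)},\qquad e^{-|x-y|-J(x+y)}\ \text{ in (b)}.$$
Both functions decay exponentially. Their integrals are $8$ and $\Gamma(n+1)e^n/n^n\le d$. By dominated convergence, these numbers bound the upper limit of the Bayes risk.

*The scores.* The functions $1$ and $r^{2p}$, $p\in P$, have nonzero Wronskian at $r=1$. Their span thus has a basis $1,e_1,\dots,e_m$ with $e_k(r)=(r-1)^k+O(|r-1|^{m+1})$. The span is invariant under dilation, and pointwise
$$(3a)^ke_k\bigl(D_0/(3a)\bigr)\to x^k .$$
Likewise $(a/(w-1))^ke_k(D_1/a)\to y^k$ in (a), and $D_1^{2p}\to|y|^{2p}$ in (b). Together with $1$, the functions on the left span $\mathcal S_P$.

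For each $a$, choose a nonzero score whose risk is at most $\rho_d^\circ(P)$ times the Bayes risk, plus $1/a$. Scale its coefficient vector in this spanning system to norm one. Along a subsequence, the scores converge pointwise to a nonzero $S$ of the stated form. Its zero set is null, because $S$ is analytic and not identically zero on each of the half-planes $y>0$ and $y<0$. Fatou's lemma finishes the proof. ∎

### 5.2 The cost of using $m$ powers

**Theorem 9 (Lower bound for any $m$ powers).** *Let $m\ge1$ and $j=\lfloor(m-1)/2\rfloor$. There are constants $c_m>0$ and $d_m$ such that, for every $d\ge d_m$ and every set $P$ of $m$ positive powers,*
$$\rho_d^\circ(P)\ge\begin{cases}c_m\sqrt d/\log d,&m\le2,\\[2pt] c_m\sqrt{\log_jd},&m\ge3.\end{cases}$$

*Proof.* Use Problem I with $w=\log d$. Define decreasing scales $t_0=n/w^2$ and $t_i=\frac18\log t_{i-1}$ for $1\le i\le j$. Then $\sqrt{t_j}$ has the order claimed. By Lemma 8(a), it is enough to rule out a sequence $d\to\infty$ and nonzero scores $S_d=Q_0(x)+Q_1(y)$ of degree at most $m$ with
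$$\mathcal R(S_d)=o(\sqrt{t_j}).\tag{10}$$
This statement does not involve $P$, so the constants will depend only on $m$.

Let $\|\cdot\|$ be the maximum norm. On $\|(x,y)\|\le t_0$ we have $|z|\le w\|(x,y)\|\le n/2$, and so $J(z)\le\|(x,y)\|^2/t_0$. On this square, for large $d$,
$$q_1\ge e^{x-y-\|(x,y)\|^2/t_0},\qquad\text{and}\qquad q_0\ge e^{(w-2)y}\ \text{ if }x\le0\le y.\tag{11}$$

*Step 1: each scale selects an odd degree.* For $0\le i\le j$, divide the polynomial $S_d(t_ix,t_iy)$ by the norm of its coefficient vector. Along a subsequence, these polynomials converge to nonzero limits $S^{(i)}$. Within $\|(x,y)\|<1$, we claim that
$$S^{(i)}\ge0\ \text{ where }x-y>\|(x,y)\|^2,\qquad S^{(i)}\le0\ \text{ where }x<0<y.$$
Otherwise $S_d$ has the wrong sign on a set of area at least a constant times $t_i^2$. On that set the relevant weight is at least $1$ by (11), which contradicts (10).

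The lowest-degree nonzero homogeneous part of $S^{(i)}$ is therefore nonnegative on the half-plane $x>y$ and nonpositive on the quadrant $x<0<y$. If its degree $k_i$ were even, it would be nonnegative everywhere and would vanish on the quadrant, which is impossible. So $k_i$ is odd, and this part vanishes on the diagonal. It has no mixed terms, so it is a positive multiple of $x^{k_i}-y^{k_i}$.

In terms of $S_d$, the equality $k_i=k$ means the following. The coefficient of $x^k$ is eventually positive. After division by it, the degree-$k$ part of $S_d$ is $x^k-(\beta y)^k$ with $\beta=\beta_d\to1$, and
$$\text{the coefficients of degree }l\text{ are }\ o(t_i^{k-l})\ \text{ for }l<k,\qquad O(t_i^{k-l})\ \text{ for }l>k.\tag{12}$$
The $j+1$ numbers $k_0,\dots,k_j$ lie in $\{1,3,\dots,2j+1\}$. So either one of them equals $1$, or two of them coincide.

*Step 2: some $k_i=1$.* By (12), $S_d=S_d(0,0)+x-\beta y+O(1)$ uniformly on $\|(x,y)\|\le\sqrt{t_i}$. On the unit box $[-1,0]\times[2,3]$, (11) gives $q_0\ge d$. By (10), $S_d\le0$ somewhere in this box, so $S_d(0,0)$ is bounded above. Hence there is a constant $K>0$ such that $S_d\le K+x-\beta y$ on $\|(x,y)\|\le\sqrt{t_i}$. In particular, $S_d<0$ on the set
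$$(1-\beta)y\le0,\qquad|y|\le\tfrac12\sqrt{t_i},\qquad K+1\le y-x\le K+2.$$
This set has area at least $\frac12\sqrt{t_i}\ge\frac12\sqrt{t_j}$, and $q_1\ge e^{-K-3}$ on it. This contradicts (10).

*Step 3: $k_i=k_{i'}=k$ with $i<i'$.* Put $T=t_i$ and $t=t_{i'}\le\frac18\log T$. Consider the set
$$(1-\beta)y\le0,\qquad2t\le|y|\le\tfrac12\sqrt T,\qquad t\le y-x\le2t.$$
There $xy\ge0$, $|x|\le2|y|$ and $\beta y-x\ge t$. Since $k$ is odd,
$$x^k-(\beta y)^k\le-t\,|\beta y|^{k-1}.$$
By (12) at scale $t$, the terms of lower degree are $o(t|y|^{k-1})$. By (12) at scale $T$, the terms of higher degree are $O(|y|^{k+1}/T)=O(|y|^{k-1})$. As $t\to\infty$, it follows that $S_d<0$ on the whole set for large $d$.

The set has area at least $\sqrt T$ for large $d$, and on it $q_1\ge e^{-2t-1}\ge T^{-1/4}/e$. So $\mathcal R(S_d)\ge T^{1/4}/e\ge e^{2t_j-1}$, again contradicting (10). ∎

By (2), Theorems 7 and 9 match for every $1\le\nu\le\infty$. In particular,
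$$\rho_{d,\nu}\bigl(\{\tfrac12,1,\tfrac32\}\bigr)\asymp\inf_{|P|\le4}\rho_{d,\nu}(P)\asymp\sqrt{\log d}.$$
For log-concave classes, Theorems 3 and 9 show that $\{\frac12\}$ and $\{\frac12,1\}$ both have ratio of order $\sqrt d/\log d$.

### 5.3 When the loss is exponential

**Theorem 10 (An odd multiple of one half is necessary).** *Let $P$ be a fixed set of $m$ positive powers that contains no $k/2$ with $k$ odd and $k\le m$. Then there is $c_P>0$ such that $\rho_d^\circ(P)\ge e^{c_Pd}$ for all large $d$.*

*Proof.* Suppose not. By Lemma 8(b) there are nonzero scores $S_d$ in Problem II with $\log(1+\mathcal R(S_d))=o(d)$ along a sequence of dimensions. Choose $t=t_d\to\infty$ with $t=o(d)$ and $\log(1+\mathcal R(S_d))=o(t)$. After normalization and passage to a subsequence, $S_d(tx,ty)$ converges locally uniformly to a nonzero function
$$S(x,y)=Q(x)+F(y),\qquad\deg Q\le m,\qquad F(y)=\sum_{p\in P}b_p|y|^{2p}.$$

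On compact sets $J(t(x+y))=O(t^2/d)=o(t)$. So for $y>0$,
$$q_0(tx,ty)=e^{t(y-x+o(1))},\qquad q_1(tx,ty)=e^{t(x-y+o(1))}.$$
A wrong sign on an open set would thus give $\mathcal R(S_d)\ge e^{ct}$ for some $c>0$. Hence $S\ge0$ where $x>y>0$, and $S\le0$ where $y>\max(x,0)$.

By continuity, $F=-Q$ on $(0,\infty)$. So $Q$ is nonzero, $Q(0)=0$, and $Q$ has some degree $1\le k\le m$. Linear independence of powers gives $k/2\in P$. Finally, $S(x,1)=Q(x)-Q(1)$ is nonnegative for $x>1$ and nonpositive for $x<1$. So $k$ is odd, a contradiction. ∎

The theorem covers the identity link and, more generally, every finite $P\subset(0,\frac32)$ that omits $\frac12$. Its proof uses only the generator $g(t)\propto e^{-2\sqrt t}$.

## 6 Discussion and limitations

**What the bounds say about the working basis.** Two members of $\{\frac12,1,\frac32\}$ have distinct roles in the worst case. Among bases inside $(0,\frac32)$, the power $\frac12$ separates polynomial from exponential loss. Adding $\frac32$ to $\{\frac12,1\}$ then lowers the loss to $\sqrt{\log d}$, and a fourth power cannot change that order. Zabolotnii (2026) suggests the sub-basis $p\le1$ as safer for inference under heavy tails. Theorem 9 shows that this choice has a polynomial cost in worst-case approximation.

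**Scope and caveats.**

*(i) Population risks.* All statements use the true locations and scatters. The lower bounds apply to every way of choosing coefficients. The sharp upper bounds concern the best coefficients. For the logistic fit we prove only the weaker Proposition 4, and we give no finite-sample rates.

*(ii) Relative error.* The models of Lemma 8 have very unequal scatters, and their Bayes risks tend to zero. The lower bounds do not imply a large absolute excess risk. They are compatible with the empirical parity between powers and splines reported by Zabolotnii (2026).

*(iii) Fixed powers.* In Theorem 9 the powers may depend on $d$, but not on the model. The knot in Theorem 6 does depend on the model. Powers tuned to the model are not covered.

*(iv) Constants.* Our constants in Theorems 6 and 7 are large, so Theorem 3 is the more useful numerical bound in moderate dimension. We prove that its order is sharp only for $\nu=\infty$.

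*(v) A shape condition is needed.* Take equal priors, zero centres, $\Sigma_0=I$ and $\Sigma_1=\lambda I$. Let $g$ generate the equal mixture of $\mathcal N(0,\lambda^{2i}I)$, $1\le i\le k$. As $\lambda\to\infty$, the two classes concentrate on $2k$ disjoint alternating shells, and $R^\star\to0$. A nonzero score with $m$ powers has at most $m$ positive zeros as a function of $|\boldsymbol x|$. It has constant sign on at least $k-m$ of the $k$ successive pairs of shells, so its risk is at least $\frac12(1-m/k)-o(1)$. Thus no finite ratio holds over all decreasing generators, in any dimension.

## 7 Conclusion

For convex elliptical classes with tails no heavier than Cauchy, the best rule in the basis $\{\frac12,1,\frac32\}$ is within a factor of order $\sqrt{\log d}$ of the Bayes risk. No fixed choice of three or four powers improves this order. Each additional pair of powers gains one more logarithm, and no finite list matches the dimension-free guarantee of a single free knot. It remains open whether powers tuned to the model can remove the dependence on $d$, and whether the logistic fit attains the orders found here.
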